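# Localized Data Shapley from a Single Perturbation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Chai, Liu, and Wang showed that a landmark-based algorithm computes exact data Shapley values for threshold-based $K$-nearest neighbor (KNN) models. On 3-perturbation resilient data, its work per test point is governed by the size of one cluster. We give a short, self-contained proof of this theorem. Exactness follows from one telescoping sum and the Shapley axioms. The running time follows from one separation inequality, obtained from a single explicit perturbation. The same proof covers any number of landmarks above the number of clusters, for which the original analysis assumed 4-perturbation resilience. It also needs resilience only against perturbations that are metrics.

## 1 Introduction

Data valuation asks how much each training example contributes to a model. The Shapley value [1] gives an axiomatic answer, but its definition involves every subset of the training set. For KNN models, Jia et al. [2] reduced the computation to one sort of the training set per test point. The total cost is still quadratic when the training and test sets have comparable size.

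Zhang et al. [3] lowered this cost for threshold-based KNN. They sort the data around a few landmarks and let each test point scan a short part of one sorted list. Their main result [3, Theorem 4] bounds the running time when the data has a stable $k$-center clustering.

Their proof has several ingredients. For exactness, it uses a pairwise difference formula and a binomial identity from [2]. For the running time, it uses the approximation guarantee of farthest-first traversal [4], a recovery theorem of Balcan et al. [5], two separation lemmas of Chekuri and Gupta [6], and a further lemma with its own perturbation.

In this paper, we prove the theorem without invoking any of these results. There are two steps.

1. The KNN utility is a linear combination of games whose non-null players are interchangeable, so its Shapley values can be read off.
2. Let $\tau^*$ be the optimal cluster radius. If $x,y$ lie in one cluster and $z$ lies in another, then
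$$\mathsf d(x,z)>\tau^*+\max\{\tau^*,\mathsf d(x,y)\}.$$
The first term of the maximum puts a landmark in every cluster. The second keeps every scan inside its cluster.

The first step adapts the airport-game argument of Littlechild and Owen [7]. The second adapts the choice of centers in [6] and the distance capping in [5]. Appendix B gives a detailed comparison.

Section 2 fixes notation, and Section 3 states the recursion for the values. Section 4 describes the landmark search. Section 5 presents the algorithm and the main theorem, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Cooperative Games and the Shapley Value

A game on a set $D$ of $n$ players is a function $v:2^D\to\mathbb R$ with $v(\emptyset)=0$. The Shapley value of $z\in D$ is
$$\phi_z(v)=\frac1n\sum_{A\subseteq D\setminus\{z\}}\binom{n-1}{|A|}^{-1}\bigl[v(A\cup\{z\})-v(A)\bigr].$$
We use only its four standard properties [1]. It is linear in $v$, the values sum to $v(D)$, interchangeable players receive equal values, and a null player (one who never changes $v$) receives zero.

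### 2.2 Shapley Values for Threshold-based KNN

Let $D$ be a set of $n$ labeled training points and $D_{\rm test}$ a set of $n_{\rm test}$ labeled test points, with features in $\mathbb R^d$. Write $X=D\cup D_{\rm test}$, and let $\mathsf d$ be the metric on $X$. A training point $z$ has a weight $w(z\mid t)$ for each test point $t$. Evaluating a distance or a weight takes $O(d)$ time.

Fix an integer $K\ge1$, a radius $\tau\ge0$, and a test point $t$. List the training points within distance $\tau$ of $t$ as $z_1,\dots,z_m$, from nearest to farthest, with a fixed order for ties. Put $a_i=w(z_i\mid t)$ if $z_i$ has the label of $t$, and $a_i=0$ otherwise. For $A\subseteq D$, let $N(A)$ consist of the $K$ smallest indices $i$ with $z_i\in A$, or all of them if there are fewer than $K$. The utility of [3, Eq. (3)] is
$$v_t(A)=\sum_{i\in N(A)}a_i .$$
The *data Shapley value* of $z$ is the average of $\phi_z(v_t)$ over $t\in D_{\rm test}$.

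## 3 KNN Shapley Values by Recursion

The following recursion is due to Jia et al. [2], and its weighted form is [3, Theorem 2].

**Theorem 1.** *Fix a test point $t$, write $\phi_i=\phi_{z_i}(v_t)$, and set $a_{m+1}=\phi_{m+1}=0$. Then*
$$\phi_i=\phi_{i+1}+\frac{\min(K,i)}{i}\,(a_i-a_{i+1})\qquad(1\le i\le m),\tag{1}$$
*and all other training points have value zero.*

The proof is in Appendix A.

Recursion (1) starts from $\phi_m=\min(K,m)\,a_m/m$. The starting value printed in [3] is $Ka_m/m$, which is the same when $m\ge K$ but must be corrected when $m<K$. For example, if $K=2$ and $m=a_1=1$, the only neighbor has value 1 rather than 2. Wang and Jia [8] give the correct starting value in the unweighted case. We use (1) throughout.

## 4 Landmark-based Search

Landmarks are chosen by *farthest-first traversal* (FFT) [4]. It starts at any point of $X$ and repeatedly adds a point farthest from the landmarks chosen so far. If every point keeps track of its nearest landmark, each round takes $O(|X|d)$ time.

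Two ways of stopping appear in [3], and we treat both. One prescribes the number $n_L$ of landmarks. The other, which we call the *radius rule*, stops once every point is within $\tau$ of a landmark.

For a test point $t$ with nearest landmark $\ell$, define the *window*
$$W(t)=\{z\in X:\ |\mathsf d(\ell,z)-\mathsf d(\ell,t)|\le\tau\}.$$
When $X$ is sorted by distance to $\ell$, the window is a contiguous block containing $t$. Scanning outward from $t$ finds it after inspecting at most $|W(t)|+2$ entries.

## 5 Fast Valuation for Threshold-based KNN

### 5.1 Algorithm Description

In this notation, the algorithm of Zhang et al. reads as follows.

> **Algorithm 1** ([3], with the starting value of Section 3).
>
> 1. Choose landmarks from $X$ by FFT, and assign each test point to its nearest landmark.
> 2. For each landmark, sort $X$ by distance to it, recording the distances and positions.
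> 3. For each test point $t$:
>    - find $W(t)$ by scanning the list of its landmark;
>    - keep the training points of $W(t)$ within distance $\tau$ of $t$, and sort them by distance to $t$;
>    - apply (1), and add each result to the total of its point (initially zero).
> 4. Return the totals divided by $n_{\rm test}$.

### 5.2 Perturbation Resilience

In the $k$-center problem with $k^*$ clusters, the *cost* of a set $T\subseteq X$ of $k^*$ centers is $\max_{x\in X}\min_{c\in T}\mathsf d(x,c)$. The minimum cost is the *optimal radius* $\tau^*$. An *optimal clustering* is any partition obtained by taking a set of centers of minimum cost and assigning every point to a nearest center.

**Definition 1** ([9, 5]). A *$\xi$-perturbation* of $\mathsf d$ is a symmetric function $\mathsf d'$ with $\mathsf d\le\mathsf d'\le\xi\mathsf d$. The instance $(X,\mathsf d)$ is *$\xi$-perturbation resilient* if there is one partition of $X$ that is the unique optimal clustering under every $\xi$-perturbation.

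From now on, a *cluster* is one of the $k^*$ parts of this partition. By the triangle inequality, every cluster has diameter at most $2\tau^*$.

### 5.3 Theoretical Analysis

**Theorem 2.** *Let $n_{\rm test}=O(n)$. Suppose that $(X,\mathsf d)$ is 3-perturbation resilient for $k$-center with $k^*$ clusters and optimal radius $\tau^*\ge\tau$. Let $s$ be the size of the largest cluster. Then Algorithm 1, run with any $n_L\ge k^*$ or with the radius rule, returns the exact data Shapley values of all points of $D$ in time*
$$O\bigl(n_Ln(d+\log n)+n_{\rm test}\,s(d+\log s)\bigr).$$

The proof is in Appendix A. The case $n_L=k^*$ is [3, Theorem 4]. The case $n_L>k^*$ is [3, Theorem 7], with the resilience factor lowered from 4 to 3.

## 6 Conclusion

The guarantee for localized data Shapley follows from a telescoping sum and one inequality between distances. The inequality holds at every point of a cluster, so the position of a landmark within its cluster does not matter.

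As in [3], the speedup depends on an assumption that is difficult to check on a given dataset, although exactness does not. Remark 3 below shows that the separation inequality can fail for every resilience factor below 3.

## A Missing Proofs

### A.1 Proof of Theorem 1

For $1\le j\le m$, consider the game
$$u_j(A)=\min\bigl(K,\,|A\cap\{z_1,\dots,z_j\}|\bigr),$$
which counts the indices in $N(A)$ that are at most $j$. Substituting $a_i=\sum_{j=i}^m(a_j-a_{j+1})$ into the definition of $v_t$ gives
$$v_t=\sum_{j=1}^m(a_j-a_{j+1})\,u_j .$$
In $u_j$, the players $z_1,\dots,z_j$ are interchangeable and all others are null. Each of the former therefore receives $u_j(D)/j=\min(K,j)/j$. By linearity,
$$\phi_i=\sum_{j=i}^m(a_j-a_{j+1})\frac{\min(K,j)}{j},$$
which is (1), and every other training point receives zero. ∎

### A.2 Proof of Theorem 2

We begin with the separation inequality.

**Lemma 3.** *Under 3-perturbation resilience, if $x,y$ lie in a cluster $C$ and $z$ lies in another cluster $C'$, then*
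$$\mathsf d(x,z)>2\tau^*\qquad\text{and}\qquad \mathsf d(x,z)>\mathsf d(x,y)+\tau^*.$$

*Proof.* Consider the 3-perturbation $\mathsf d'=f\circ\mathsf d$, where
$$f(a)=\begin{cases}3a,&0\le a\le\tau^*,\\ 3\tau^*,&\tau^*\le a\le3\tau^*,\\ a,&a\ge3\tau^*.\end{cases}$$
Since $f$ is nondecreasing, a set of centers with $\mathsf d$-cost $a$ has $\mathsf d'$-cost $f(a)$. Since $f$ is constant on $[\tau^*,3\tau^*]$, every set of $k^*$ centers with $\mathsf d$-cost at most $3\tau^*$ is optimal under $\mathsf d'$. Resilience therefore gives:

> $(\ast)$ If $k^*$ centers have $\mathsf d$-cost at most $3\tau^*$, then every $\mathsf d'$-nearest center of a point lies in that point's cluster.

*Step 1: if $\mathsf d(x,z)\le3\tau^*$, then $\mathsf d(x,u)<\tau^*$ for all $u\in C$.*

Take as centers $u$, $z$, and one point from each remaining cluster. Their $\mathsf d$-cost is at most $2\tau^*$. The only center in $C$ is $u$, so by $(\ast)$ it is the only $\mathsf d'$-nearest center of $x$. Hence $\mathsf d'(x,u)<\mathsf d'(x,z)\le3\tau^*$, which forces $\mathsf d(x,u)<\tau^*$.

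*Step 2: $\mathsf d(x,z)>2\tau^*$.*

Suppose not. The claim is symmetric in $x$ and $z$, so assume $|C|\le|C'|$. By Step 1, every point of $C$ is within $3\tau^*$ of $z$. Step 1 also gives $\tau^*>0$, so some cluster has at least two points. As $|C|\le|C'|$, some cluster other than $C$ does.

We can therefore choose $k^*$ centers outside $C$ that include $z$ and meet every cluster other than $C$. Their $\mathsf d$-cost is at most $3\tau^*$, yet none of them lies in the cluster of $x$. This contradicts $(\ast)$.

It remains to deduce the second inequality. If $\mathsf d(x,y)\le\tau^*$, it follows from Step 2. Otherwise, Step 1 gives $\mathsf d(x,z)>3\tau^*\ge\mathsf d(x,y)+\tau^*$. ∎

We now prove the theorem.

*Exactness.* By the triangle inequality, $W(t)$ contains every point within distance $\tau$ of $t$. The algorithm thus finds exactly $z_1,\dots,z_m$, and Theorem 1 applies.

*Every cluster receives a landmark.* Suppose that FFT has started and some cluster has no landmark yet. By Lemma 3, its points are farther than $2\tau^*$ from all landmarks. In contrast, the points of a cluster containing a landmark are within $2\tau^*$ of one. So the radius rule does not yet stop FFT, and the next landmark falls in a new cluster. Hence, with either way of stopping, every cluster receives a landmark.

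*Every window lies in one cluster.* Let $t$ be a test point in a cluster $C$. Its nearest landmark $\ell$ is within $2\tau^*$ of it, so $\ell\in C$ by Lemma 3. For $z\notin C$, the second inequality of Lemma 3 gives
$$\mathsf d(\ell,z)-\mathsf d(\ell,t)>\tau^*\ge\tau .$$
Thus $W(t)\subseteq C$, and $|W(t)|\le s$.

*Running time.* Since $|X|=O(n)$, steps 1, 2, and 4 of the algorithm take $O(n_Ln(d+\log n))$ time. For each test point, step 3 inspects at most $s+2$ entries, evaluates $O(s)$ distances and weights, and sorts and updates at most $s$ points. This takes $O(s(d+\log s))$ time. ∎

### A.3 Remarks on the Hypothesis

These remarks are not needed for the proof.

**Remark 1 (metric perturbations suffice).** The ratio $f(a)/a$ is nonincreasing, so for $a,b>0$,
$$f(a+b)=a\,\frac{f(a+b)}{a+b}+b\,\frac{f(a+b)}{a+b}\le f(a)+f(b).$$
As $f$ is also nondecreasing and vanishes only at zero, $\mathsf d'$ is a metric. Theorem 2 therefore holds under the weaker assumption of *metric* 3-perturbation resilience [10].

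**Remark 2 (ties).** In Definition 1, uniqueness ranges over all ways of breaking ties between centers, as in [6, proof of Theorem 3.1]. Theorem 2 also holds if the definition fixes a tie-breaking rule.

In Step 1, suppose $\mathsf d(x,u)>\tau^*$, and raise the single distance $\mathsf d'(x,u)$ to $3\mathsf d(x,u)$. The centers remain optimal, and $x$ is strictly closer to $z$ than to $u$, contradicting resilience. This gives $\mathsf d(x,u)\le\tau^*$, which suffices for the rest. In Step 2, $\tau^*>0$ then follows from $0<\mathsf d(x,z)\le2\tau^*$.

**Remark 3 (the factor 3 in Lemma 3 is optimal).** Take $k^*\ge2$ copies of $\{0,1,2\}\subset\mathbb R$, with distance 3 between points of different copies. Then $\tau^*=1$. Under any $\xi$-perturbation with $\xi<3$, the midpoints have cost below 3, so the copies form the unique optimal clustering. However, if $x,y$ are the endpoints of one copy and $z$ lies in another, then $\mathsf d(x,z)=\mathsf d(x,y)+\tau^*$.

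## B Expanded Related Work

### B.1 KNN Shapley Values

The derivations in [2, 3, 8] compute the difference of two consecutive values by summing over coalitions and simplifying a binomial sum. The decomposition in Appendix A.1 avoids this calculation.

The idea of the decomposition is classical. For $K=1$ and nonincreasing $a_i$, the utility is the airport game, and the formula is that of Littlechild and Owen [7]. Milićević [11, Theorem 3.3] uses threshold games in the same way for the $k$-th largest value in a coalition. In our setting the order comes from distances, so the $a_i$ need not be monotone. This is harmless because linearity allows negative coefficients.

### B.2 Clustering and Perturbation Resilience

Scaling distances by $\xi$ and capping some of them at $\xi\tau^*$ is a device of Balcan et al. [5, Lemma 2.8 and Theorem 3.1]. Their recovery theorem builds a perturbation for each set of centers. We cap all eligible pairs at once, so one perturbation serves every set of centers and is automatically a metric.

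The closest precedent for Lemma 3 is due to Chekuri and Gupta [6, Lemmas 3.1 and 3.2]. From the recovery theorem, they deduce $\mathsf d(x,z)>\max\{\tau^*,\mathsf d(x,y)\}$ under 2-perturbation resilience. Our two choices of centers follow theirs. The flat part of $f$ supplies the additional margin of $\tau^*$, which is exactly what a window of half-width $\tau\le\tau^*$ requires.

Zhang et al. obtain their margin from [3, Lemma 5]. Its proof uses that the landmark is within $\tau^*$ of its whole cluster. This holds for an optimal center, whereas $k^*$ rounds of FFT guarantee only $2\tau^*$. They treat arbitrary landmarks with two more lemmas under 4-perturbation resilience [3, Theorem 7]. Lemma 3 handles arbitrary landmarks directly with the factor 3.
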